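\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}{\blacksquare}
\newcommand{\JE}{\mathsf{JE}}
\newcommand{\JEM}{\mathsf{JEM}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\SF}{\mathsf{S4}}
\newcommand{\SE}{\mathsf{S4E}}
\newcommand{\Rk}{\mathsf{Rk}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\PSP}{\mathrm{PSPACE}}
\newcommand{\nxt}{\mathrm{next}}

\title{Realizing proofs under a non-normal modality}
\author{Claude}
\date{Autonomous unpublished manuscript}

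\begin{document}
\maketitle

\begin{abstract}
The justification logic $\JE$ of Rohani and Studer has proof terms, which
realize $\SF$, and justification terms, which realize the non-normal logic
$\E$. We show that $\JE$ does not realize the bimodal logic generated by
forgetting both sorts of terms. For axiomatically appropriate and schematic
constant specifications, we characterize the realizable formulas and prove
that realizability is $\EXP$-complete, whereas the bimodal logic is
$\PSP$-complete. Under the same assumption, if modal axioms are added with
one term standing for all their boxes, then realization holds exactly when
the non-normal modality becomes monotonic or antitonic.
\end{abstract}

\section{Introduction}

In justification logic, a modal claim comes with a term that records why it
holds~\cite{AF,KS}. Erasing the terms turns a theorem of justification logic
into a theorem of modal logic, and a realization theorem says that every modal
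theorem arises in this way. The original example is Artemov's realization of
$\SF$ in the Logic of Proofs $\LP$~\cite{Art}.

Motivated by deontic reasoning, Rohani and Studer~\cite{RS} extended $\LP$ to
a logic $\JE$ with two sorts of terms. It has formulas $\lambda:F$, read as
\emph{$\lambda$ proves $F$}, and formulas $[t]F$, read as \emph{$F$ is
obligatory for the reason $t$}. They showed that the second sort realizes the
non-normal modal logic $\E$. Their forgetful translation, however, is defined
only for formulas without subformulas $\lambda:F$. So each sort of term has
its own realization theorem, and one may ask what happens when the two are
used together.
\begin{center}
\emph{Which formulas about both provability and obligation does $\JE$ realize?}
\end{center}

There is an obvious candidate. Write $\bb$ for provability and $\Box$ for
obligation, and let $\SE$ be $\SF$ for $\bb$ together with
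\begin{equation}\tag{e}\label{eq:e}
\bb(A\leftrightarrow B)\to(\Box A\to\Box B).
\end{equation}
This is the least set closed under modus ponens that contains all realizable
formulas. Now consider the sentences
\begin{align}
&\text{You ought to have a proof that the bridge is safe.}\label{eq:b1}\\
&\text{You ought to have a proof that the bridge is not unsafe.}\label{eq:b2}
\end{align}
According to $\SE$, sentence \eqref{eq:b1} implies \eqref{eq:b2}, that is,
\begin{equation}\label{eq:counter}
\Box\bb P\to\Box\bb\neg\neg P.
\end{equation}
To make this inference explicit, we need terms such that $\lambda:P$ and
$\kappa:\neg\neg P$ are provably equivalent. Either implication can be
arranged by building one term from the other. But the two terms cannot each
be longer than the other, and \eqref{eq:counter} turns out not to be
realizable.

In this paper we determine how much of $\SE$ survives. Constant
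specifications are assumed to be axiomatically appropriate and schematic, as
in the realization theorems of~\cite{RS}.
\begin{enumerate}
\item A formula is realizable in $\JE$ iff its occurrences of $\bb$ can be
numbered so that it becomes provable in a simple ranked modal logic
(Theorem~\ref{t:criterion}). The realizable formulas are not closed under
modus ponens (Theorem~\ref{t:failure}).
\item Let $\JE$ be extended by any set of axioms for $\Box$, with all boxes
of an axiom replaced by the same term. The extension realizes its bimodal
counterpart iff the axioms make $\Box$ monotonic or antitonic over $\E$
(Theorem~\ref{t:dichotomy}).
\item Realizability in $\JE$ is $\EXP$-complete, even for formulas known to
be theorems of the $\PSP$-complete logic $\SE$ (Theorem~\ref{t:exp}).
\end{enumerate}
The last result has a consequence for $\LP$ itself: it is $\EXP$-complete to
decide whether two $\SF$-equivalent formulas have provably equivalent
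realizations (Corollary~\ref{c:lp}).

Two earlier lines of work are close to ours. Fitting's replacement theorem
for $\LP$~\cite{Fit} shows that replacing equivalents requires attention to
polarities and a change of the surrounding terms. Wang~\cite{Wang} uses
numerically labeled modalities as an intermediate step between $\SF$ and
$\LP$ in order to study which Hilbert-style \emph{proofs} can be realized.
The $\Box$-free part of our ranked logic is a close relative of his system,
and we do not claim the use of such labels as new. In his setting every
theorem has a realizable proof. In ours the labels decide whether a
\emph{theorem} is realizable at all. Complexity results for justification
logics, such as those of Kuznets~\cite{Kuz} and Achilleos~\cite{Ach}, concern
formulas whose terms are given, while here the terms have to be found.

\section{Justification logic and its bimodal counterpart}

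We recall $\JE$ from~\cite{RS}. Proof terms, justification terms and formulas
are given by
\begin{gather*}
\lambda::=\alpha_i\mid\xi_i\mid(\lambda\cdot\lambda)\mid(\lambda+\lambda)
\mid{!\lambda},\qquad t::=\e(\lambda),\\
F::=P_i\mid\bot\mid(F\to F)\mid\lambda:F\mid[t]F,
\end{gather*}
where the $\alpha_i$ are constants and the $\xi_i$ are variables. We put
$\neg F:=F\to\bot$, $\top:=\neg\bot$, $F\vee G:=\neg F\to G$ and
$F\wedge G:=\neg(F\to\neg G)$. These abbreviations do not duplicate their
arguments. As usual, $F\leftrightarrow G$ is the conjunction of two
implications.

The axioms of $\JE$ are any complete set of schemes for classical
propositional logic, together with
\[
\begin{array}{ll}
\textbf{j}&\lambda:(F\to G)\to(\kappa:F\to\lambda\cdot\kappa:G)\\
\textbf{j+}&(\lambda:F\vee\kappa:F)\to(\lambda+\kappa):F\\
\textbf{jt}&\lambda:F\to F\\
\textbf{j4}&\lambda:F\to{!\lambda}:\lambda:F\\
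\textbf{je}&(\lambda:(F\to G)\wedge\lambda:(G\to F))\to
([\e(\lambda)]F\to[\e(\lambda)]G)\\
\textbf{je+}&([\e(\lambda)]F\vee[\e(\kappa)]F)\to[\e(\lambda+\kappa)]F.
\end{array}
\]
A \emph{constant specification} $\CS$ is a set of pairs $(\alpha,F)$ of a
constant and an axiom. The rules are modus ponens and axiom necessitation,
which yields $\alpha:F$ for $(\alpha,F)\in\CS$. Omitting justification terms
and the last two schemes gives $\LP$.

We also consider extensions. Let $X$ be a set of modal formulas whose only
modality is $\Box$. The logic $\JE(X)$ has one further scheme for each
$A\in X$. Its instances are obtained by replacing all boxes of $A$ by the
same $[t]$, for any $t$, and then substituting formulas for atoms. The modal
logic $\E(X)$ is given by the tautologies, the substitution instances of $X$,
modus ponens, and the rule that infers $\Box A\leftrightarrow\Box B$ from
$A\leftrightarrow B$. We omit $X$ from the notation when it is empty.

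Unless stated otherwise, every justification logic is taken with a fixed
constant specification that is \emph{axiomatically appropriate} (every axiom
is paired with some constant) and \emph{schematic} (the axioms paired with a
constant are all instances of some set of schemes). We use the following
standard facts~\cite{Art,KS,RS}, whose inductive proofs are not affected by
additional axiom schemes.

\begin{lemma}[Internalization and substitution]\label{l:standard}
If $\vdash F$, then $\vdash\gamma:F$ for some proof term $\gamma$ without
variables, and $\vdash F\sigma$ for every substitution $\sigma$ of terms for
variables.
\end{lemma}

\begin{definition}[Realizability]
\emph{Bimodal formulas} are built from atoms and $\bot$ by $\to$, $\bb$ and
$\Box$. The bimodal formula $F^\circ$ results from $F$ by replacing every
``$\lambda:$'' by $\bb$ and every $[t]$ by $\Box$. If $F^\circ=A$, then $F$ is
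a \emph{realization} of $A$. We call $A$ \emph{realizable} in a justification
logic if it has a provable realization there. A justification logic
\emph{realizes} a bimodal logic if the realizable formulas are exactly the
theorems of the latter.
\end{definition}

As for $\E$ in~\cite{RS}, we do not require realizations to be normal.

\begin{definition}[Logic $\SE(X)$]
The axioms of $\SE(X)$ are the tautologies, the substitution instances of
$X$, the scheme \eqref{eq:e}, and
\[
\bb(A\to B)\to(\bb A\to\bb B),\qquad\bb A\to A,\qquad\bb A\to\bb\bb A.
\]
Its rules are modus ponens and necessitation for $\bb$.
\end{definition}

The next lemma shows that $\SE(X)$ is the only logic that $\JE(X)$ could
realize.

\begin{lemma}\label{l:closure}
$\SE(X)$ is the closure under modus ponens of the set of formulas realizable
in $\JE(X)$.
\end{lemma}
\begin{proof}
Induction on derivations shows that $\JE(X)\vdash F$ implies
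$\SE(X)\vdash F^\circ$. Conversely, because of the distribution axiom, every
theorem of $\SE(X)$ follows by modus ponens from formulas $\bb\cdots\bb A$
with $A$ an axiom. By internalization it suffices to realize the axioms. For
tautologies and instances of $X$, use one fixed term of each sort everywhere.
The three $\SF$ axioms are realized by \textbf{j}, \textbf{jt} and
\textbf{j4}. For \eqref{eq:e}, let $\gamma_1$ and $\gamma_2$ prove
$(F\leftrightarrow G)\to(F\to G)$ and $(F\leftrightarrow G)\to(G\to F)$. With
$\lambda=\gamma_1\cdot\xi+\gamma_2\cdot\xi$ we obtain
$\vdash\xi:(F\leftrightarrow G)\to([\e(\lambda)]F\to[\e(\lambda)]G)$.
\end{proof}

Appendix~\ref{a:pspace} contains a reduction of $\SE$ to $\SF$, which gives
the following.

\begin{theorem}\label{t:pspace}
$\SE$ is $\PSP$-complete.
\end{theorem}

\section{Ranked modal logic}

We now replace proof terms by numbers. The guiding principle is that a proof
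may cite, as hypotheses, only proofs of lower rank.

\emph{Ranked formulas} are like bimodal formulas, but have modalities $\bb_i$
for $i\in\mathbb N$ in place of $\bb$. A \emph{ranking} of a bimodal formula
$A$ is a ranked formula that becomes $A$ when the ranks are erased. For
$i\in\mathbb N\cup\{\omega\}$, an \emph{$i$-context} is a finite, possibly
empty conjunction of formulas $\bb_jB$ with $j<i$. The ranks inside $B$ are
not restricted.

\begin{definition}[Logic $\Rk(X)$]
The axioms of $\Rk(X)$ are the tautologies, the substitution instances of
$X$, and
\[
(\mathbf T)\quad\bb_iA\to A.
\]
Its rules are modus ponens and
\[
(\mathbf N_i)\ \frac{\Gamma\to A}{\Gamma\to\bb_iA}\qquad\qquad
(\mathbf{RE})\ \frac{\Delta\to(A\leftrightarrow B)}
{\Delta\to(\Box A\leftrightarrow\Box B)}\ ,
\]
where $\Gamma$ is an $i$-context and $\Delta$ is an $\omega$-context.
\end{definition}

This logic is closed under substitution for atoms and, using the empty
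context, under necessitation for each $\bb_i$. It proves $\bb_iA\to\bb_jA$
for $i\le j$.

For the rest of this section, $X$ is empty. Let $\Sigma$ be a finite set of
ranked formulas that is closed under subformulas.

\begin{definition}[Type model]
A \emph{type} is a set $w\subseteq\Sigma$ such that $\bot\notin w$, such that
$\bb_iA\in w$ implies $A\in w$, and such that for $A\to B\in\Sigma$ we have
$A\to B\in w$ iff $A\notin w$ or $B\in w$. We write $w\preceq_iv$ if every
$\bb_jB\in w$ with $j<i$ belongs to $v$. A \emph{$\Sigma$-model} is a set $W$
of types such that for all $w\in W$:
\begin{enumerate}
\item[(M1)] if $\bb_iA\in\Sigma\setminus w$, then $A\notin v$ for some
$v\in W$ with $w\preceq_iv$;
\item[(M2)] if $\Box B\in w$ and $\Box A\in\Sigma\setminus w$, then some
$v\in W$ with $w\preceq_\omega v$ contains exactly one of $A$ and $B$.
\end{enumerate}
\end{definition}

The next theorem is proved in Appendix~\ref{a:types}.

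\begin{theorem}[Soundness and completeness w.r.t.\ type models]\label{t:types}
For $A\in\Sigma$, we have $\Rk\vdash A$ iff $A$ belongs to every type of
every $\Sigma$-model.
\end{theorem}

\begin{corollary}\label{c:order}
Provability in $\Rk$ is decidable in exponential time. It is invariant under
any strictly increasing renaming of the ranks that occur in a formula.
\end{corollary}
\begin{proof}
Let $\Sigma$ be the set of subformulas. As in Pratt's elimination
method~\cite{Pratt}, start with all types and repeatedly delete those that
violate (M1) or (M2). This yields the largest $\Sigma$-model in exponential
time. The procedure uses only the relative order of the ranks in $\Sigma$.
\end{proof}

\begin{lemma}[Comparison]\label{l:compare}
Let $A$ and $B$ be propositional formulas in the single atom $P$ that are
classically equivalent to $P$. Then $\Rk\vdash\bb_aA\to\bb_bB$ iff $a<b$ or
the formulas $\bb_aA$ and $\bb_bB$ are identical.
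\end{lemma}
\begin{proof}
If $a<b$, use $(\mathbf T)$ and $(\mathbf N_b)$. Suppose that $a\ge b$ and
that the two formulas differ. Let $w$ be the type that contains $P$ and
$\bb_aA$ but not $\bb_bB$, and let $v$ be the type that contains none of the
three. Then $w\preceq_bv$, and $v$ serves as witness for every case of (M1).
So $\{w,v\}$ is a countermodel.
\end{proof}

\begin{lemma}[Cancellation]\label{l:cancel}
$\Rk\vdash\Box B\to\Box C$ iff $\Rk\vdash B\leftrightarrow C$.
\end{lemma}
\begin{proof}
From right to left, apply $(\mathbf{RE})$. For the converse we use a Boolean
valuation in the style of Kleene's slash. Atoms are false, $\bb_iA$ is true
iff $A$ is both provable and true, and $\Box A$ is true iff
$\Rk\vdash B\leftrightarrow A$.

By necessitation, every true context is provable. It follows by induction on
derivations that every theorem is true. Indeed, if the context of
$(\mathbf N_i)$ is true, then the consequent of its premise is provable and
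true. If the context of $(\mathbf{RE})$ is true, then the equivalence in its
premise is provable, so the two $\Box$-formulas have the same value. Now
$\Box B$ is true. Hence $\Rk\vdash\Box B\to\Box C$ implies that $\Box C$ is
true, as required.
\end{proof}

\section{Realization}

\subsection{A criterion for realizability}

Let $F^\#$ be the ranking of $F^\circ$ in which each $\bb$ is ranked by the
length of the proof term that it replaces.

\begin{theorem}[Realization criterion]\label{t:criterion}
For every $X$ the following hold.
\begin{enumerate}
\item If $\JE(X)\vdash F$, then $\Rk(X)\vdash F^\#$. This holds for arbitrary
constant specifications.
\item If $\Rk(X)\vdash A$, then there are proof terms $\lambda_i$ and a
justification term $t$ such that replacing each $\bb_i$ by ``$\lambda_i:$''
and $\Box$ by $[t]$ turns $A$ into a theorem of $\JE(X)$.
\end{enumerate}
Hence a bimodal formula is realizable in $\JE(X)$ iff it has a ranking that
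is provable in $\Rk(X)$.
\end{theorem}
\begin{proof}
1. We use induction on the derivation. In \textbf{j}, \textbf{j+} and
\textbf{j4}, the outer term of the conclusion is longer than those of the
hypotheses. So their translations follow by $(\mathbf T)$ and
$(\mathbf N_i)$. The translation of \textbf{je} follows by $(\mathbf T)$ and
$(\mathbf{RE})$. All other axioms become axioms, and axiom necessitation
becomes necessitation of a theorem.

2. We adapt Artemov's method of provisional variables~\cite{Art}. Fix a
derivation of $A$, and let $n$ exceed all ranks in it. A tuple
$(\lambda_0,\dots,\lambda_n)$ translates the derivation by
$\bb_i\mapsto\lambda_i:$ and $\Box\mapsto[\e(\lambda_n)]$. Say that $\kappa$
is a \emph{summand} of $\lambda$ if $\kappa=\lambda$, or if
$\lambda=\lambda'+\lambda''$ and $\kappa$ is a summand of $\lambda'$ or
$\lambda''$. In this case $\vdash\kappa:F\to\lambda:F$ for all $F$. Call the
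tuple \emph{open} if, for each $i$, the variable $\xi_i$ is a summand of
$\lambda_i$ and all variables of $\lambda_i$ are among $\xi_0,\dots,\xi_i$.

We show by induction on $k$ that some open tuple translates the first $k$
lines into theorems. We start with $\lambda_i=\xi_i$. Axioms and modus ponens
require no change of the tuple.

Suppose that the next line is obtained by $(\mathbf N_i)$. Its translated
premise gives
\[
\vdash\lambda_{j_1}:G_1\to(\cdots\to(\lambda_{j_r}:G_r\to F)\cdots),
\qquad j_1,\dots,j_r<i.
\]
Let $\gamma$ be a variable-free term that proves this theorem, and put
$\kappa=\gamma\cdot{!\lambda_{j_1}}\cdot\ldots\cdot{!\lambda_{j_r}}$,
associated to the left. By \textbf{j4} and \textbf{j},
\begin{equation}\label{eq:lift}
\vdash\lambda_{j_1}:G_1\wedge\dots\wedge\lambda_{j_r}:G_r\to\kappa:F.
\end{equation}
Let $\sigma$ substitute $\xi_i+\kappa$ for $\xi_i$. All variables of $\kappa$
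have index below $i$. Therefore $(\lambda_0\sigma,\dots,\lambda_n\sigma)$ is
open, and $\kappa\sigma=\kappa$ is a summand of $\lambda_i\sigma$. By
Lemma~\ref{l:standard}, the new tuple still translates the earlier lines into
theorems. Applying $\sigma$ to \eqref{eq:lift} and using \textbf{j+} shows
the same for the new line.

Suppose that the next line is obtained by $(\mathbf{RE})$. Construct
$\kappa_1$ and $\kappa_2$ as above for the two implications in the premise,
and let $\sigma$ substitute $\xi_n+(\kappa_1+\kappa_2)$ for $\xi_n$. Again
the new tuple is open and works for the earlier lines. Under the translated
context, $\lambda_n\sigma$ proves both implications. Two instances of
\textbf{je} give the translated conclusion.
\end{proof}

In particular, realizability does not depend on the choice of the
axiomatically appropriate and schematic constant specification.

\begin{remark}\label{r:lp}
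For $X=\emptyset$ and $\Box$-free formulas, the theorem also holds with $\LP$
in place of $\JE$. To see this for part 2, replace every outermost
$\Box$-subformula in the derivation by $\bot$. The conclusions of
$(\mathbf{RE})$ become tautologies, so the construction stays within $\LP$.
\end{remark}

\subsection{Failure of realization for $\SE$}

\begin{theorem}\label{t:failure}
The $\SE$-theorem $\Box\bb P\to\Box\bb\neg\neg P$ is not realizable in $\JE$
with any constant specification. For axiomatically appropriate and schematic
ones, the set of realizable formulas is not closed under modus ponens.
\end{theorem}
\begin{proof}
The formula follows from $\bb(\bb P\leftrightarrow\bb\neg\neg P)$ by
\eqref{eq:e}. If it were realizable, Theorem~\ref{t:criterion} and
Lemma~\ref{l:cancel} would give $\Rk\vdash\bb_aP\leftrightarrow\bb_b\neg\neg P$
for some $a,b$. By Lemma~\ref{l:compare}, both $a<b$ and $b<a$. The second
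claim now follows from Lemma~\ref{l:closure}.
\end{proof}

\begin{example}
The formula $\Box\bb P\to\Box\bb\bb P$ is realizable, since $\Rk$ proves
$\bb_0P\leftrightarrow\bb_1\bb_0P$. If $\lambda$ is the sum of constants for
\textbf{j4} and \textbf{jt}, then
\[
\vdash[\e(\lambda)]\,\xi:P\to[\e(\lambda)]\,{!\xi}:\xi:P.
\]
In contrast, $\Box(\bb P\wedge\bb Q)\to\Box\bb(P\wedge Q)$ is not realizable.
Cancellation and the substitution of $\top$ for $Q$ would give
$\Rk\vdash\bb_aP\leftrightarrow\bb_b(P\wedge\top)$, contrary to
Lemma~\ref{l:compare}.
\end{example}

\section{Monotonic and antitonic logics}

We now determine which additional axioms remove the obstruction. Call $X$
\emph{monotonic} if $\E(X)\vdash\Box Q\to\Box(Q\vee Q')$, and
\emph{antitonic} if $\E(X)\vdash\Box(Q\vee Q')\to\Box Q$, where $Q$ and $Q'$
are distinct atoms.

\begin{theorem}[Dichotomy]\label{t:dichotomy}
$\JE(X)$ realizes $\SE(X)$ iff $X$ is monotonic or antitonic.
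\end{theorem}

This follows from Lemma~\ref{l:closure} and the next two lemmas. The first
uses the interior operator of a finite lattice, a device of McKinsey and
Tarski~\cite{MT}. Thus it needs no cut-free calculus for $X$.

\begin{lemma}\label{l:positive}
Let $\SE(X)\vdash A$. Suppose that $X$ is monotonic or antitonic, or that no
$\bb$ in $A$ lies in the scope of a $\Box$. Then $A$ is realizable in
$\JE(X)$.
\end{lemma}
\begin{proof}
Fix one of the three cases. Assign polarities to the subformula occurrences
of $A$ as usual, except that $\Box$ reverses polarity in the antitonic case.
Give rank $0$ to the negative and rank $1$ to the positive occurrences of
$\bb$. Write $B^\rho$ for the resulting ranking of a subformula occurrence
$B$.

Consider the Lindenbaum algebra of $\Rk(X)$, and write $|B|$ for the class of
$B$. By $(\mathbf{RE})$, the modality $\Box$ is an operation on this algebra.
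It validates $\E(X)$, so it preserves the order in the monotonic case and
reverses it in the antitonic case. Let $O$ be the finite sublattice generated
by $0$, $1$ and the classes of the subformulas $\bb_0B$ of $A^\rho$. Define
\[
Iu:=\bigvee\{o\in O\mid o\le u\}.
\]
Then $I1=1$, $IIu=Iu\le u$ and $I(u\wedge v)=Iu\wedge Iv$. Every element of
$O$ is the class of a finite disjunction of $1$-contexts. Applying
$(\mathbf N_1)$ or $(\mathbf{RE})$ to each disjunct, we find
\[
I|B|\le|\bb_1B|\qquad\text{and}\qquad
I(u\leftrightarrow v)\le(\Box u\leftrightarrow\Box v).
\]
Hence the algebra validates $\SE(X)$ when $\bb$ is interpreted by $I$. Let
$\|B\|$ be the value of a bimodal formula $B$ when each atom denotes its own
class. Then $\|A\|=1$.

We claim that $\|B\|\le|B^\rho|$ for positive occurrences $B$, and
$|B^\rho|\le\|B\|$ for negative ones. The proof is by induction on $B$, and
the propositional cases are immediate. For $\Box C$, use that $\Box$
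preserves or reverses the order. In the third case of the lemma, $C$ contains
no $\bb$ and so $\|\Box C\|=|\Box C|$. For a positive $\bb C$ we have
$I\|C\|\le I|C^\rho|\le|\bb_1C^\rho|$. For a negative $\bb C$, the element
$|\bb_0C^\rho|$ lies in $O$ and below $|C^\rho|\le\|C\|$, hence below
$I\|C\|$.

Thus $|A^\rho|=1$, and Theorem~\ref{t:criterion} applies.
\end{proof}

\begin{lemma}\label{l:negative}
If the $\SE$-theorem
\begin{equation}\label{eq:test}
\Box(Q\vee(Q'\wedge\bb P))\to\Box(Q\vee(Q'\wedge\bb\neg\neg P))
\end{equation}
is realizable in $\JE(X)$, then $X$ is monotonic or antitonic.
\end{lemma}
\begin{proof}
We may assume that $\E(X)$ is consistent. Let $\mathfrak A$ be its Lindenbaum
algebra. Take a ranking of \eqref{eq:test} that is provable in $\Rk(X)$, with
subformulas $\bb_aP$ and $\bb_b\neg\neg P$. Let $Y$ be one of these two that
has rank $h=\max(a,b)$, and let $Y'$ be the other.

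We evaluate ranked formulas in $\mathfrak A\times\mathfrak A$, where $\Box$
acts coordinatewise. The atom $P$ gets the value $(1,0)$, and every other
atom gets its own class in both coordinates. The formula $Y$ gets $(1,0)$.
Every other formula $\bb_iB$ gets
\[
\begin{cases}
(1,1)&\text{if $B$ has value $(1,1)$,}\\
(1,0)&\text{if $i>h$ and $B$ has a value $(1,u)$ with $u\ne1$,}\\
(0,0)&\text{otherwise.}
\end{cases}
\]
All axioms of $\Rk(X)$ have value $(1,1)$. An $i$-context has one of the
three displayed values, and it has value $(1,0)$ only if $i>h$. So
$(\mathbf N_i)$ preserves the value $(1,1)$. Note here that the formula under
the modality of $Y$ does not have value $(1,1)$. The rule $(\mathbf{RE})$
preserves this value too, because $\Box$ acts coordinatewise.

Hence the ranking of \eqref{eq:test} has value $(1,1)$. In the first
coordinate, $Y$ has value $1$ and $Y'$ has value $0$. If $Y=\bb_aP$, this
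gives $\E(X)\vdash\Box(Q\vee Q')\to\Box Q$. Otherwise it gives
$\E(X)\vdash\Box Q\to\Box(Q\vee Q')$.
\end{proof}

The monotonic logic $\JEM$ of~\cite{RS} is not of the form $\JE(X)$. Its
justification terms are $t::=x_i\mid t+t\mid\m(\lambda,t)$, and it has no sum
of proof terms. Let $\JEM^+$ be $\JEM$ with this sum restored. Thus $\JEM^+$
has the schemes of $\LP$ together with
\[
\lambda:(F\to G)\to([t]F\to[\m(\lambda,t)]G),\qquad
([t]F\vee[s]F)\to[t+s]F.
\]

\begin{theorem}\label{t:jem}
$\JEM^+$ realizes $\SE(M)$, where $M=\{\Box Q\to\Box(Q\vee Q')\}$.
\end{theorem}
\begin{proof}
Since $\bb(A\to B)$ implies $\bb((A\vee B)\leftrightarrow B)$, the logic
$\SE(M)$ proves $\bb(A\to B)\to(\Box A\to\Box B)$. So it contains every
realizable formula.

For the converse, modify $\Rk$ by using two modalities $\Box_0,\Box_1$ in
place of $\Box$, and by replacing $(\mathbf{RE})$ with the rule that infers
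$\Delta\to(\Box_0B\to\Box_1C)$ from $\Delta\to(B\to C)$. Every theorem of
this system translates into a theorem of $\JEM^+$, by the proof of
Theorem~\ref{t:criterion}(2) with the following change. Translate $\Box_0$ by
$[x_0]$ and $\Box_1$ by $[t]$, where initially $t=x_1$. For the new rule,
construct $\kappa$ as in \eqref{eq:lift} and substitute $x_1+\m(\kappa,x_0)$
for $x_1$. This leaves all proof terms unchanged and keeps $x_1$ a summand of
$t$.

Now let $\SE(M)\vdash A$. Index the negative occurrences of both modalities
by $0$ and the positive ones by $1$. In the Lindenbaum algebra of the
modified system, define $O$ and $I$ as in Lemma~\ref{l:positive}, and put
\[
\Box u:=\bigvee\{\,o\wedge|\Box_0B|\;:\;o\in O,\
\Box_0B\text{ a subformula of }A^\rho,\ o\wedge|B|\le u\,\}.
\]
Since $O$ is closed under meets, $I(u\to v)\wedge\Box u\le\Box v$. So $\Box$
preserves the order and the algebra validates $\SE(M)$. Taking $o=1$ gives
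$|\Box_0B|\le\Box|B|$ for the subformulas $\Box_0B$ of $A^\rho$, and the new
rule gives $\Box|B|\le|\Box_1B|$. With these inequalities, the induction of
Lemma~\ref{l:positive} again yields $|A^\rho|=1$.
\end{proof}

\section{Complexity of realizability}

We return to $\JE$ and prove our main result.

\begin{theorem}\label{t:exp}
The set of bimodal formulas realizable in $\JE$ is $\EXP$-complete. Hardness
holds already for theorems of $\SE$ of the form $\Box B\to\Box C$, where $B$
and $C$ do not contain $\Box$.
\end{theorem}

For the lower bound, we encode computations by ranked formulas. The
difficulty is that the input carries no ranks, and a realization may treat
each occurrence of $\bb$ differently. So we must force the intended ranks by
the formula itself.

\subsection{Forcing occurrences to agree}

A \emph{prime formula} is an atom or a $\Box$-free formula $\bb A$. A
\emph{literal} is a prime formula or its negation. Let $\Phi$ be built from
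literals, its \emph{leaves}, by $\wedge$ and $\vee$. A ranking of $\Phi$ is
\emph{coherent} if any two leaves with the same prime formula rank that
formula identically. Occurrences nested inside other prime formulas are not
constrained.

\begin{lemma}[Sharing]\label{l:share}
From $\Phi$ one can compute in polynomial time $\Box$-free formulas $B$ and
$C$ with the following properties.
\begin{enumerate}
\item If $\SF\vdash\Phi$, then $\SF\vdash B\leftrightarrow C$.
\item If $\Phi$ has a coherent ranking provable in $\Rk$, then $B$ and $C$
have rankings with $\Rk\vdash B^\rho\leftrightarrow C^\rho$.
\item If $\Rk\vdash B^\rho\leftrightarrow C^\rho$ for some rankings of $B$
and $C$, then $\Phi$ has a provable coherent ranking all of whose ranks occur
in $C^\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U_1,\dots,U_r$ be the prime formulas at the leaves of $\Phi$. Put
\[
\Psi:=\bigvee_k(U_k\wedge\neg U_k),\qquad B_0:=\Phi\vee\Psi,\qquad
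C_0:=\bigvee_k(U_k\vee\neg U_k).
\]
Obtain $B_1$ and $C_1$ by replacing each leaf $L$ of $B_0$ and $C_0$ with
$S\vee(S'\wedge L)$, using two fresh atoms $S,S'$ for each leaf. We call
these atoms \emph{switches}. By assigning truth values to them, we can
independently keep each leaf or turn it into $\top$ or $\bot$. In particular,
we can turn any subtree into either constant. We can also reduce the whole
formula to any chosen subtree, by making the siblings along the path to it
neutral.

Choose one setting of all switches for each of the following tasks:
\begin{enumerate}
\item[(a)] reduce $B_1$ to $\Phi$ and $C_1$ to $\top$;
\item[(b)] reduce $B_1$ to $\Psi$ and $C_1$ to $\bot$;
\item[(c)] for each leaf of $B_0$, reduce $B_1$ to this leaf and $C_1$ to its
leaf with the same literal.
\end{enumerate}
Let $\Theta$ be the disjunction of the conjunctions of literals that describe
these settings. Put $B:=\Theta\wedge B_1$ and $C:=\Theta\wedge C_1$.

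The formula $\Phi\to(B\leftrightarrow C)$ is a tautology when prime formulas
are treated as atoms. This gives claims 1 and 2.

For claim 3, let $U_k^+$ and $\neg U_k^-$ be the rankings of the leaves $U_k$
and $\neg U_k$ in $C^\rho$. Substitute each chosen setting for the switches
in $B^\rho\leftrightarrow C^\rho$. By (c), each ranked leaf of $B_0$ is
provably equivalent to the corresponding $U_k^+$ or $\neg U_k^-$. So (b)
yields $\vdash\neg U_k^-\to\neg U_k^+$. By (a), $\Phi$ becomes provable when
its leaves are ranked as $U_k^+$ and $\neg U_k^-$. Since $\wedge$ and $\vee$
are monotone, we may replace each $\neg U_k^-$ by $\neg U_k^+$. The resulting
ranking is coherent.
\end{proof}

A first consequence is that no fixed number of ranks suffices.

\begin{corollary}\label{c:many}
For every $N\ge2$ there is a formula realizable in $\JE$ such that each of
its provable realizations uses proof terms of at least $N$ different lengths
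for the occurrences of $\bb$.
\end{corollary}
\begin{proof}
Let $\Phi$ be the conjunction of the clauses
\begin{equation}\label{eq:c0}
\bb(P_k\to P_{k+1})\wedge\bb P_k\to\bb P_{k+1}\qquad(1\le k<N),
\end{equation}
written as disjunctions of literals. It becomes provable if
$\bb(P_k\to P_{k+1})$ gets rank $0$ and $\bb P_k$ gets rank $k$. Conversely,
let $\bb P_k$ have rank $d_k$ in a provable coherent ranking. Substituting
$\neg\neg P_k$ for $P_{k+1}$ in the $k$th clause and using necessitation
gives $\vdash\bb_{d_k}P_k\to\bb_{d_{k+1}}\neg\neg P_k$. So $d_1<\dots<d_N$ by
Lemma~\ref{l:compare}. By Theorem~\ref{t:criterion} and
Lemmas~\ref{l:cancel} and~\ref{l:share}, the formula $\Box B\to\Box C$ is as
required.
\end{proof}

\subsection{Encoding computations}

\begin{definition}[Chain problem]
An instance consists of atoms $P_1,\dots,P_N$ and $Q_1,\dots,Q_N$, a
propositional formula $\varphi$, and a conjunction $\iota$ of propositional
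literals. The formulas may contain further atoms. A \emph{solution} is a set
$W$ of truth assignments such that:
\begin{enumerate}
\item[(S1)] every $w\in W$ satisfies $\varphi$ and all $Q_k\to P_k$;
\item[(S2)] if $w\in W$ falsifies $Q_k$, then some $v\in W$ falsifies $P_k$
and satisfies every $Q_j$ with $j<k$ that $w$ satisfies;
\item[(S3)] some $w\in W$ satisfies $\iota$.
\end{enumerate}
\end{definition}

In (S2), the information below index $k$ is kept and the rest may be
discarded. This allows us to reuse storage in the pattern of a binary
counter. The details are in Appendix~\ref{a:chain}, where we prove the
following.

\begin{lemma}\label{l:chain}
Deciding whether an instance has a solution is $\EXP$-hard, even for
instances with
\begin{equation}\label{eq:promise}
\SF\vdash\bb\varphi\wedge\bigwedge_k\bb(Q_k\leftrightarrow\bb P_k)\to\neg\iota.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
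By Theorem~\ref{t:criterion} and Corollary~\ref{c:order}, a formula of length
$n$ is realizable iff it has a provable ranking with ranks below $n$. There
are at most $n^n$ such rankings, and each is tested in exponential time. This
is the upper bound.

For the lower bound, take an instance as in Lemma~\ref{l:chain}. With fresh
atoms $Q_k'$, put
\[
\varphi':=\varphi\wedge\bigwedge_k(Q_k\leftrightarrow Q_k'),\qquad
D_k:=(Q_k\vee\bb P_k)\to(Q_k'\wedge\bb P_k).
\]
Given $\varphi'$, the formula $D_k$ is equivalent to
$Q_k\leftrightarrow\bb P_k$. Let $\Phi$ be the conjunction of the clauses
\eqref{eq:c0} and of the following clauses, where $1\le k\le N$:
\begin{gather}
\bb(\neg Q_k\wedge Q_k')\to\bb D_k,\label{eq:c1}\\
\bb D_k\wedge Q_k\to\bb P_k,\label{eq:c2}\\
\bb D_k\wedge\bb P_k\to Q_k',\label{eq:c3}\\
\bb\varphi'\wedge\bb D_1\wedge\dots\wedge\bb D_N\to\neg\iota.\label{eq:c4}
\end{gather}
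Again we write each clause as a disjunction of literals. Let $H$ be the
ranking of \eqref{eq:c4} in which the outer modalities have rank $0$ and both
modalities inside $D_k$ have rank $k$.

\medskip\noindent
\emph{Claim 1. $\Phi$ has a provable coherent ranking iff $\Rk\vdash H$.}

Suppose $\Rk\vdash H$. Give rank $0$ to $\bb(\neg Q_k\wedge Q_k')$ and
$\bb(P_k\to P_{k+1})$, outer rank $1$ to $\bb\varphi'$ and $\bb D_k$, and
rank $k+1$ to every occurrence of $\bb P_k$. Then \eqref{eq:c4} is provable
by Corollary~\ref{c:order}. Clauses \eqref{eq:c2} and \eqref{eq:c3} follow by
$(\mathbf T)$. Clauses \eqref{eq:c0} and \eqref{eq:c1} follow by
$(\mathbf T)$ and one application of $(\mathbf N_i)$.

Conversely, take a provable coherent ranking. Let $b_k$ and $c_k$ be the
ranks in the antecedent and the consequent of $D_k$, and let $d_k$ be the
rank of the leaves $\bb P_k$. We apply Lemma~\ref{l:compare} three times.
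\begin{itemize}
\item In \eqref{eq:c1}, substitute $\bot$ for $Q_k$ and $\top$ for $Q_k'$.
The antecedent becomes provable, and $(\mathbf T)$ gives
$\vdash\bb_{b_k}P_k\to\bb_{c_k}P_k$. So $b_k\le c_k$.
\item In \eqref{eq:c2}, substitute $\bb_{c_k}P_k$ for both $Q_k$ and $Q_k'$.
Since $b_k\le c_k$, the ranked $D_k$ becomes provable. Necessitation gives
$\vdash\bb_{c_k}P_k\to\bb_{d_k}P_k$. So $c_k\le d_k$.
\item In \eqref{eq:c3}, substitute $\bb_{b_k}P_k$ for both $Q_k$ and $Q_k'$.
Again the ranked $D_k$ becomes provable, and we get
$\vdash\bb_{d_k}P_k\to\bb_{b_k}P_k$. So $d_k\le b_k$.
\end{itemize}
Thus $b_k=c_k=d_k$. As in Corollary~\ref{c:many}, the clauses \eqref{eq:c0}
give $d_1<\dots<d_N$. Now add $1$ to all ranks in \eqref{eq:c4}, lower the
outer ranks to $0$, and rename $d_k+1$ to $k$. The first and last steps
preserve provability by Corollary~\ref{c:order}. The second only strengthens
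the antecedent. The result is $H$.

\medskip\noindent
\emph{Claim 2. $\Rk\nvdash H$ iff the instance has a solution.}

Let $\Sigma$ be the set of subformulas of $H$. Given a $\Sigma$-model that
refutes $H$, keep the types that contain all formulas of $\Sigma$ beginning
with $\bb_0$. They contain $\varphi'$ and the ranked $D_k$, so they contain
$Q_k$ iff they contain $\bb_kP_k$. If such a type $w$ lacks $\bb_kP_k$, then
its witness from (M1) is also kept, because $k\ge1$. Hence the assignments
given by these types form a solution.

Conversely, extend each assignment of a solution by giving $Q_k'$ and
$\bb_kP_k$ the value of $Q_k$, and by making all formulas of $\Sigma$
beginning with $\bb_0$ true. By (S1) we obtain types, by (S2) they form a
$\Sigma$-model, and by (S3) this model refutes $H$. The claim follows by
Theorem~\ref{t:types}.

\medskip
Apply Lemma~\ref{l:share} to $\Phi$. By the two claims,
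Theorem~\ref{t:criterion} and Lemma~\ref{l:cancel}, the formula
$\Box B\to\Box C$ is realizable iff the instance has no solution. Hardness
follows because $\EXP$ is closed under complement. Finally, the clauses
\eqref{eq:c0} and \eqref{eq:c1}--\eqref{eq:c3} are theorems of $\SF$, and so
is \eqref{eq:c4} by \eqref{eq:promise}. Hence $\SF\vdash B\leftrightarrow C$
and $\SE\vdash\Box B\to\Box C$.
\end{proof}

\begin{corollary}\label{c:lp}
The following problem is $\EXP$-complete. Given formulas $B$ and $C$ with
$\SF\vdash B\leftrightarrow C$, decide whether they have realizations $F$ and
$G$ with $\LP\vdash F\leftrightarrow G$.
\end{corollary}
\begin{proof}
By Remark~\ref{r:lp}, such $F$ and $G$ exist iff $B$ and $C$ have rankings
that are equivalent in $\Rk$. Here we use that Theorem~\ref{t:criterion}(2)
gives equal terms to equal ranks, so that both implications are realized
with the same $F$ and $G$. By Lemma~\ref{l:cancel}, this holds iff
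$\Box B\to\Box C$ is realizable in $\JE$. Now apply Theorem~\ref{t:exp},
whose lower bound uses only $\SF$-equivalent $B$ and $C$.
\end{proof}

\section{Conclusion}

With an axiomatically appropriate and schematic constant specification, $\JE$
realizes every theorem of $\SE$ in which provability does not occur inside an
obligation. Once it does occur there, one choice of proof terms has to serve
both directions of an equivalence, and realization can fail. Ranks describe
exactly when it succeeds. Unless $\PSP=\EXP$, this is harder to decide than
provability in $\SE$.

Among the extensions $\JE(X)$, the single formula \eqref{eq:test} detects
whether there is a failure, and only monotonicity or antitonicity prevents
it. Our positive result for the term language of $\JEM$ uses the sum of proof
terms. We have not determined the realizable bimodal formulas of $\JEM$
without that sum.

\appendix

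\section{Complexity of the bimodal logic}\label{a:pspace}

\begin{proof}[Proof of Theorem~\ref{t:pspace}]
Fix a bimodal formula $A$, and choose a fresh atom $q_B$ for each subformula
$\Box B$ of $A$. For a subformula $D$ of $A$, let $D'$ result from replacing
each outermost $\Box B$ in $D$ by $q_B$. Let $K$ be the conjunction of the
formulas
\[
\bb(B'\leftrightarrow C')\to(q_B\to q_C)
\]
for all subformulas $\Box B$ and $\Box C$ of $A$. We show that $\SE\vdash A$
iff $\SF\vdash\bb K\to A'$.

From right to left, substitute $\Box B$ for $q_B$ and use \eqref{eq:e}. For
the converse, suppose $\SF\nvdash\bb K\to A'$. Then there is a reflexive and
transitive Kripke model in which $K$ holds everywhere and $A'$ fails
somewhere. Declare an arbitrary formula $\Box D$ true at $w$ iff, for some
$q_B$ true at $w$, the formulas $D$ and $B'$ agree at all successors of $w$.
This validates \eqref{eq:e}, and hence $\SE$. Induction using $K$ shows that
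each subformula $D$ of $A$ agrees with $D'$ everywhere. So $\SE\nvdash A$.

This is a polynomial reduction of $\SE$ to $\SF$. For $\Box$-free $A$ it
shows that $\SE$ is conservative over $\SF$. The theorem follows since $\SF$
is $\PSP$-complete~\cite{Lad}.
\end{proof}

\section{Soundness and completeness with respect to type models}\label{a:types}

\begin{proof}[Proof of Theorem~\ref{t:types}]
For soundness, let $W$ be a $\Sigma$-model. We define truth at $w\in W$ for
all ranked formulas, with $v$ ranging over $W$. The connectives are
classical, and:
\begin{itemize}
\item an atom, or a formula $\bb_iB\in\Sigma$, is true at $w$ iff it belongs
to $w$;
\item a formula $\bb_iB\notin\Sigma$ is true at $w$ iff $B$ is true at all
$v$ with $w\preceq_iv$;
\item $\Box C$ is true at $w$ iff there is $\Box B\in w$ such that, for all
$v$ with $w\preceq_\omega v$, the formula $C$ is true at $v$ iff $B\in v$.
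\end{itemize}
By induction, a formula of $\Sigma$ is true at $w$ iff it belongs to $w$. For
$\Box C\in w$ take $B=C$, and for $\Box C\in\Sigma\setminus w$ use (M2).

Each $\preceq_i$ is a preorder, and ${\preceq_i}\subseteq{\preceq_j}$ for
$j<i$. Together with (M1) and the definition of types, this gives the
following facts, for formulas both inside and outside $\Sigma$.
\begin{enumerate}
\item If $\bb_iB$ is true at $w$, then so is $B$.
\item If $B$ is true at all $v$ with $w\preceq_iv$, then $\bb_iB$ is true at
$w$.
\item If $\bb_jB$ is true at $w$, $j<i\le\omega$ and $w\preceq_iv$, then
$\bb_jB$ is true at $v$.
\end{enumerate}
By 1, axiom $(\mathbf T)$ is true everywhere. By 2 and 3, the rule
$(\mathbf N_i)$ preserves truth everywhere. By 3 and the clause for $\Box$,
so does $(\mathbf{RE})$. Hence every theorem is true at every $w\in W$.

For completeness, let $W$ consist of the intersections with $\Sigma$ of the
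maximal $\Rk$-consistent sets. These are types, and every unprovable
$A\in\Sigma$ is missing from one of them. It remains to check that $W$ is a
$\Sigma$-model.

Let $\bb_iB\in\Sigma\setminus w$, and let $\Gamma$ be the conjunction of all
$\bb_jC\in w$ with $j<i$. By $(\mathbf N_i)$, the formula $\Gamma\to B$ is
unprovable. So $\Gamma\wedge\neg B$ lies in a maximal consistent set, which
gives (M1). Next let $\Box B\in w$ and $\Box C\in\Sigma\setminus w$, and let
$\Delta$ be the conjunction of all $\bb_jD\in w$. By $(\mathbf{RE})$, the
formula $\Delta\to(B\leftrightarrow C)$ is unprovable, which gives (M2) in
the same way.
\end{proof}

\section{Hardness of the chain problem}\label{a:chain}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Alternating polynomial space equals $\EXP$~\cite{CKS}. Fix an alternating
polynomial-space machine for an $\EXP$-complete language, and an input. We
may assume the following, with $m$ and $n\ge2$ polynomial in the input
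length.
\begin{itemize}
\item Configurations are strings of $m$ bits. They include a step counter
$t_1\dots t_n$, written with the most significant bit first, which starts at
$0$ and increases by $1$ in each step.
\item Configurations with counter $1\dots1$ are halting. Those with counter
value below $3$ are not, since the machine idles at first.
\item Each non-halting configuration has a successor number $0$ and a
successor number $1$.
\end{itemize}
For $b\in\{0,1\}$, let $\nxt_b(y,x)$ say that $y$ is a non-halting
configuration and that $x$ is its successor number $b$ if $y$ is universal,
or either of its successors if $y$ is existential. Thus a non-halting $y$ is
accepting iff for both $b$ there is an accepting $x$ with $\nxt_b(y,x)$.

\medskip\noindent
\emph{The instance.} We use $m$ atoms to describe a configuration $x$. Let
$N=n(2m+2)$, and divide $1,\dots,N$ into $n$ consecutive \emph{blocks}. Block
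$\ell$ consists of $2m$ \emph{register indices} followed by two \emph{call
indices}, denoted $(\ell,0)$ and $(\ell,1)$. Under an assignment, a block
\emph{holds} $y$ if its register $Q$-atoms spell $y$ followed by the bitwise
complement of $y$. It is \emph{empty} if these atoms are all false. If $x$ is
non-halting and the last $0$ of its counter is at position $\ell$, then block
$\ell$ is \emph{active}. If $x$ is halting, no block is active.

Let $\iota$ say that $x$ is the initial configuration, and let $\varphi$ say:
\begin{enumerate}
\item[(i)] $x$ is a configuration, and it is not a rejecting halting one;
\item[(ii)] if block $\ell$ is active, then it holds $x$, and $Q_{(\ell,0)}$
and $Q_{(\ell,1)}$ are false;
\item[(iii)] for all $\ell$ and $b$, if $P_{(\ell,b)}$ is false and block
$\ell$ is not empty, then it holds some $y$ with $\nxt_b(y,x)$.
\end{enumerate}
In (iii), the string $y$ is read off the register atoms. So $\varphi$ can be
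constructed in polynomial time. We show that there is a solution iff the
initial configuration is accepting.

\medskip\noindent
\emph{From a solution to acceptance.} Let $W$ be a solution, and let $x_w$ be
the configuration described by $w\in W$. We show by downward induction on the
counter that $x_w$ is accepting. For halting $x_w$ this is (i). Otherwise let
$\ell$ be the active block and let $b\in\{0,1\}$. By (ii) and (S2), some
$v\in W$ falsifies $P_{(\ell,b)}$ and retains the $m$ true register $Q$-atoms
of block $\ell$. By (iii), in $v$ this block holds some $y$ with
$\nxt_b(y,x_v)$. A block that holds a string has exactly $m$ true register
$Q$-atoms, so $y=x_w$. By the induction hypothesis, $x_v$ is accepting. Since
$b$ was arbitrary, so is $x_w$. Now use (S3).

\medskip\noindent
\emph{From acceptance to a solution.} Let $W$ consist of all assignments that
satisfy the formulas in (S1), describe an accepting configuration, and have
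these two properties:
\begin{enumerate}
\item[($\alpha$)] $P_k$ and $Q_k$ agree unless $k$ is a call index of the
active block;
\item[($\beta$)] if $t_j=0$ and block $j$ is not active, then all $Q$-atoms
of block $j$ are false.
\end{enumerate}
To \emph{activate} an assignment means to do the following in its active
block, if there is one. Write $x$ and its complement into the register
$Q$-atoms and the register $P$-atoms, make both call $P$-atoms true, and make
both call $Q$-atoms false.

Take the initial configuration, make all $P_k$ and $Q_k$ false, and activate.
The result lies in $W$, so (S3) holds.

For (S2), let $w\in W$ falsify $Q_k$. By ($\alpha$) we can take $v=w$ unless
$k=(\ell,b)$ with $\ell$ active. In that case let $t_1\dots t_n$ be the
counter of $x_w$, and choose an accepting $x'$ with $\nxt_b(x_w,x')$. Its
counter is $t_1\dots t_{\ell-1}10\dots0$. Define $v$ with configuration $x'$
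as follows.
\begin{itemize}
\item In each block $j<\ell$ with $t_j=1$, copy the register $Q$-atoms from
$w$ and make both call $Q$-atoms true.
\item In block $\ell$, copy the register $Q$-atoms from $w$, make
$Q_{(\ell,b)}$ false, and make $Q_{(\ell,1-b)}$ true.
\item Make all other $Q$-atoms false, give each $P_i$ the value of $Q_i$, and
activate.
\end{itemize}
Activation affects only a block whose new counter bit is $0$, and all atoms
of such a block were false. So (i), (ii), ($\alpha$), ($\beta$) and the
implications $Q_i\to P_i$ hold in $v$. The only false call $P$-atom in a
non-empty block is $P_{(\ell,b)}$, and block $\ell$ holds $x_w$. So (iii)
holds, and $v\in W$. By ($\beta$) and (ii), every $Q_i$ with $i<k$ that is
true in $w$ lies in a block $j<\ell$ with $t_j=1$ or among the registers of
block $\ell$. Hence it is true in $v$, as (S2) requires.

\medskip\noindent
\emph{Proof of \eqref{eq:promise}.} Suppose that a world $w_0$ of a reflexive
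and transitive Kripke model satisfies $\iota$ and the antecedent of
\eqref{eq:promise}. In the submodel generated by $w_0$, the formula $\varphi$
holds everywhere, every true $Q_k$ stays true at all successors, and every
world with $Q_k$ false has a successor with $P_k$ false. Arguing twice as in
the passage from a solution to acceptance, we reach a successor $w_2$ of
$w_0$ with counter value $2$. Block $n$ is active at both $w_0$ and $w_2$, so
it holds $x_{w_0}$ at $w_0$ and $x_{w_2}$ at $w_2$. Since true $Q$-atoms stay
true, these configurations are equal. This is impossible, because their
counters differ.
\end{proof}

\end{document}
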